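\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Int}{\mathbb{Z}}
\newcommand{\blocks}[2]{\mathcal{B}_{#1}({#2})}

\begin{document}

\title{On normality in power-free shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We call a sequence normal in a shift if all limit points of its block
  frequencies are measures of maximal entropy.  In an irreducible shift of
  finite type, these are known to be the sequences that no lossless
  transducer from the shift to itself can compress.  We consider the shifts
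  of positive entropy obtained by forbidding, in a shift of finite type, the
  repetitions of a real exponent $\alpha>1$.  We prove that the
  characterization holds in such a shift if and only if $\alpha$ is an
  integer.  In that case, and also for sofic shifts of positive entropy and
  $\beta$-shifts, we compute the optimal compression ratio of every sequence.
\end{abstract}

\section{Introduction}

This paper studies how far beyond shifts of finite type the equivalence
between normality and finite-state incompressibility remains true.  For the
full shift, the equivalence comes from Schnorr and Stimm \cite{SchnorrStimm}
and Dai \textit{et al.} \cite{Dai}, and it holds for several other models of
machines \cite{BCH,CartonHeiber,KS}.  \'Alvarez and Carton \cite{AC} proved
it for each irreducible shift of finite type~$X$: the block frequencies of a
sequence of~$X$ are given by the Parry measure exactly when no bounded-to-one
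transducer from $X$ to~$X$ compresses the sequence.  They also indicated how
their proof should adapt to sofic shifts.  We know of no such
characterization, with outputs in the shift itself, beyond the sofic case.

The difficulty is to keep the output inside~$X$.  In~\cite{AC}, the input is
compressed to a binary sequence, and the binary full shift is then encoded
into~$X$.  The second step is impossible for shifts defined by avoiding
repetitions, such as the square-free sequences over three symbols.  Indeed, a
transducer maps a periodic input to an ultimately periodic output, and these
shifts contain no such sequence.  Maps preserving power-freeness are a
classical tool, in the form of morphisms \cite{Brandenburg}, multi-valued
substitutions \cite{Brinkhuis} and, recently, transducers \cite{DOR}.  To
compress a sequence which is only slightly non-normal, however, one needs
such a map with a rate arbitrarily close to the optimum.

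Our main result is a dichotomy.  Let $Z$ be a shift of finite type and let
$Z_\alpha$ consist of the sequences of~$Z$ without repetitions of
exponent~$\alpha$, where $1<\alpha\le\infty$.  Assume that $Z_\alpha$ has
positive entropy.  Then normality and incompressibility coincide
in~$Z_\alpha$ if and only if $\alpha$ is an integer or $\alpha=\infty$.  The
theorem of~\cite{AC} is the case where $\alpha=\infty$ and $Z$ is irreducible.
For instance, the characterization is true for ternary square-free sequences
and for binary cube-free sequences, and it is false for binary $5/2$-free
sequences.  Normality means here that each limit point of the block
frequencies has maximal entropy.  This is the usual notion whenever the
measure of maximal entropy is unique.

In the positive cases we prove more than the equivalence.  The optimal
compression ratio of a sequence is its entropy divided by the entropy of the
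shift.  It is approached by deterministic one-to-one transducers, and
non-deterministic countable-to-one transducers do no better.  The same
formula holds, by a much easier argument, for a class of shifts which
contains the $\beta$-shifts and the sofic shifts of positive entropy.

Section~\ref{sec:prelim} defines the shifts and the notion of normality.
Section~\ref{sec:glue} shows that typical power-free words can be
concatenated, which is needed for both halves of the dichotomy.  Transducers
are described in Section~\ref{sec:compress}, and Section~\ref{sec:main}
contains the main theorem and its proof.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

Let $A$ be a finite alphabet.  Positions in words and in sequences
of~$A^\omega$ start from~$0$, and $w[i,j)$ is the factor of~$w$ at positions
$i,\ldots,j-1$.  The shift map is~$\sigma$ and logarithms are in base~$2$.  A
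word of length $t\ge p$ has \emph{period}~$p$ if its symbols at distance~$p$
are equal.  A word has a \emph{repeat of length}~$\ell$ if some word of
length~$\ell$ occurs in it at two different positions, possibly with overlap.

\subsection{Shift spaces and power-free shifts}

A \emph{shift} is a closed set $X\subseteq A^\omega$ with
$\sigma(X)\subseteq X$.  Its \emph{blocks} are the finite factors of its
sequences.  They form the set $\blocks{}{X}$, and those of length~$n$ form
$\blocks{n}{X}$.  The entropy of~$X$ is
$h(X)=\lim_n \frac1n\log|\blocks{n}{X}|$.  A shift is of \emph{finite type}
if it is the set of sequences avoiding finitely many forbidden words.

\begin{definition}
  Let $\alpha>1$ be a real number.  An \emph{$\alpha$-repetition} is a word
  with some period~$p$ and with length $t\ge\alpha p$.  For a shift of finite
  type~$Z$, the \emph{power-free shift} $Z_\alpha$ is the set of sequences
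  of~$Z$ containing no $\alpha$-repetition.  We set $Z_\infty=Z$.
\end{definition}

One may require $t>\alpha p$ instead.  All statements and proofs below are
valid for both conventions.

\begin{example}
  Let $Z$ be a full shift.  Then $h(Z_\alpha)>0$ for three symbols and
  $\alpha=2$ \cite{Brandenburg}, and for two symbols and $\alpha>7/3$
  \cite{KarhumakiShallit}.
\end{example}

The next definition describes shifts into which the full shift can be encoded
efficiently.

\begin{definition}
  A shift $X$ is \emph{approximable} if for each $\varepsilon>0$ there are
  $n\ge1$ and $W\subseteq A^n$ such that $W^\omega\subseteq X$ and
  $|W|\ge2^{(h(X)-\varepsilon)n}$.
\end{definition}

\begin{example}
  Each non-empty sofic shift, irreducible or not, is approximable.  In a
  deterministic presentation, choose a vertex in a strongly connected
  component of greatest spectral radius, and let $W$ be the set of labels of
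  the closed paths of length~$n$ at that vertex.  Each $\beta$-shift is
  approximable too.  It contains the $\beta'$-shift, of entropy $\log\beta'$,
  for $1<\beta'<\beta$, and the latter is of finite type for a dense set of
  values~$\beta'$ \cite{Parry}.
\end{example}

Measures are probability measures, and $\mu(w)$ is the measure of the set of
sequences starting with~$w$.  For an invariant measure~$\mu$, we set
$H_\ell(\mu)=-\sum_{w\in A^\ell}\mu(w)\log\mu(w)$ and
$h(\mu)=\lim_\ell H_\ell(\mu)/\ell$.  The entropy $h(\mu)$ is an affine
function of~$\mu$.  Its maximum over the invariant measures on~$X$ is $h(X)$,
and it is attained by an ergodic measure \cite[Chap.~8]{Walters}.

\subsection{Normality}

An invariant measure~$\nu$ is the \emph{limit measure} of a sequence~$x$
along $n_1<n_2<\cdots$ if, for each word~$w$, the number of occurrences of~$w$
in $x[0,n_i)$ divided by~$n_i$ tends to~$\nu(w)$.  By compactness, each
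increasing sequence of integers has a subsequence along which a limit measure
exists.  The \emph{entropy} of~$x$ is
\[
  h(x)=\inf\{h(\nu):\nu\text{ is a limit measure of }x\}.
\]
Up to normalization, this is the finite-state dimension of~$x$ \cite{LNP},
but we do not use this fact.

\begin{definition}
  A sequence $x\in X$ is \emph{normal in}~$X$ if $h(x)=h(X)$, that is, if all
  its limit measures have maximal entropy.
\end{definition}

If $X$ has a unique measure~$\mu$ of maximal entropy, this says that each
word~$w$ has frequency $\mu(w)$ in~$x$.  For an irreducible shift of finite
type we thus recover the normality of~\cite{AC}, in its non-aligned form.
Uniqueness also holds for~$Z_\alpha$ when $Z$ is a full shift and $\alpha>12$
\cite{Climenhaga}.  Our proofs do not need it.

\section{Concatenation of typical words} \label{sec:glue}

In this section $X=Z_\alpha$, where $1<\alpha<\infty$ and $h=h(X)>0$.  A word
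is \emph{forbidden} if it is an $\alpha$-repetition or one of the words
defining~$Z$.  Let $D$ bound the lengths of the latter.  A finite, infinite or
bi-infinite word is \emph{legal} if it has no forbidden factor.  We set
$\kappa=1-1/\alpha$, so that an $\alpha$-repetition of length~$t$ and
period~$p$ has a repeat of length $t-p\ge\kappa t$.

We fix an ergodic measure~$\mu$ of entropy~$h$ on~$X$, and we extend it by
invariance to the space of legal bi-infinite sequences.  Let $G$ be the set of
pairs $(y,y')$ of such sequences for which $y(-\infty,0)\,y'[0,\infty)$ is
legal.

\begin{theorem} \label{thm:glue}
  For each $K\ge2$ there are $c>0$ and an integer~$R$ with the following
  property.  For each~$N$ there are integers $n_1,\ldots,n_K\in[N,N+R)$ such
  that
  \[
    \mu^K\{(y_1,\ldots,y_K):(\sigma^{n_i}y_i,y_j)\in G
      \text{ for all }i\ne j\}\ge c.
  \]
\end{theorem}

For large exponents or large alphabets, concatenation properties of
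power-free words were obtained by combinatorial methods in
\cite{Pavlov,BuiRosenfeld,Climenhaga}.  We rely instead on the principle,
familiar from \cite{OrnsteinWeiss}, that positive entropy makes long repeats
unlikely.  Two standard lemmas express it.

\begin{lemma} \label{lem:count}
  Fix $K$.  At most $2^{h(n-\ell)+o(n)}$ words of length~$n$ are products of
  $K$ blocks of~$X$ and have a repeat of length~$\ell$.  The error term does
  not depend on~$\ell$.
\end{lemma}
\begin{proof}
  There are polynomially many choices for the positions of the $K$ blocks and
  of the two occurrences.  The symbols outside the later occurrence form at
  most $K+1$ blocks of total length $n-\ell$, and the other symbols are
  recovered by copying from left to right.  Finally,
  $|\blocks{m}{X}|\le2^{hm+o(n)}$ uniformly for $m\le n$.
\end{proof}

The second lemma is a two-sided form of the Shannon--McMillan--Breiman
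theorem, and it is proved by Breiman's argument.

\begin{lemma} \label{lem:smb}
  For almost every~$y$, we have $-\log\mu(y[-a,b))=(a+b)h+o(a+b)$ as
  $a+b\to\infty$ with $a,b\ge0$.
\end{lemma}
\begin{proof}
  Let $I_j(y)=\log\mu(y[-j,0))-\log\mu(y[-j,1))$.  The functions $I_j$
  converge almost everywhere to a function~$I$ of integral~$h$, and
  $\sup_jI_j$ is integrable \cite[Sect.~6.2]{Petersen}.  Let
  $\Delta_J=\sup_{j\ge J}|I_j-I|$, so that $\int\Delta_J\,d\mu\to0$.  Now
  $-\log\mu(y[-a,b))=\sum_iI_{i+a}(\sigma^iy)$, where $-a\le i<b$.  This
  differs from $\sum_iI(\sigma^iy)$ by at most
  $\sum_i\Delta_J(\sigma^iy)+J\max_i\Delta_0(\sigma^iy)$.  By the ergodic
  theorem for $\sigma$ and~$\sigma^{-1}$, the last two sums divided by $a+b$
  tend to $h$ and $\int\Delta_J\,d\mu$, and the maximum is $o(a+b)$.  Let $J$
  tend to infinity.
\end{proof}

We also use the following consequence of the mean ergodic theorem.  For
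measurable sets $E$ and~$E'$,
\begin{equation} \label{eq:mean}
  \lim_{R\to\infty}\frac1R\sum_{n=N}^{N+R-1}\mu(E\cap\sigma^{-n}E')
  =\mu(E)\mu(E')\qquad\text{uniformly in }N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
  We first show that $g=\mu^2(G)$ is positive.  Let $m\ge D$.  Draw a word~$u$
  of length~$2m$ according to~$\mu$, and then draw $y$ and~$y'$ independently
  according to~$\mu$ conditioned on carrying~$u$ at positions $[-m,m)$.  The
  law $\lambda_m$ of $(y,y')$ has marginals~$\mu$ and is absolutely continuous
  with respect to~$\mu^2$.  It is enough to prove that $\lambda_m(G)\to1$.

  The sequence $z=y(-\infty,0)\,y'[0,\infty)$ agrees with~$y$ on
  $(-\infty,m)$ and with~$y'$ on $[-m,\infty)$.  If it is not legal, it
  therefore contains an $\alpha$-repetition $z[-a,b)$ with $a,b>m$.  For
  $t=\max(a,b)$, the word $z[-t,t)$ is a product of two blocks and has a
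  repeat of length $\lceil\kappa t\rceil$.  By Lemma~\ref{lem:count}, there
  are at most $2^{(2-\kappa)ht+o(t)}$ such words.

  Let $\eta=\kappa h/7$ and let $T_m$ be the set of~$y$ such that
  $|\log\mu(y[-a,b))+(a+b)h|\le\eta(a+b)$ for all $a,b\ge m$.  Then
  $\mu(T_m)\to1$ by Lemma~\ref{lem:smb}.  If $y,y'\in T_m$, the value taken by
  $z[-t,t)$ has $\lambda_m$-probability
  \[
    \frac{\mu(y[-t,m))\,\mu(y'[-m,t))}{\mu(y[-m,m))}\le2^{-2ht+6\eta t}.
  \]
  Hence $1-\lambda_m(G)\le2(1-\mu(T_m))+\sum_{t>m}2^{-\eta t+o(t)}$, which
  tends to~$0$.

  For a function $\varphi$ of two sequences with values in $[0,1]$, define
  \[
    F_\varphi(n_1,\ldots,n_K)=\int\prod_{i\ne j}
      \varphi(\sigma^{n_i}y_i,y_j)\,d\mu^K,
    \qquad
    F^*_\varphi=\int\prod_{i\ne j}\varphi(y'_i,y_j)\,d\mu^{2K}.
  \]
  Inserting the factors with $i=j$ and applying Jensen's inequality twice
  gives $F^*_{1_G}\ge g^{K^2}$.  Let $c=g^{K^2}/4$, and choose $\varphi$
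  depending on finitely many coordinates with $K^2\|\varphi-1_G\|_1\le c$.
  In both integrals each pair of arguments has law~$\mu^2$, so replacing
  $1_G$ by~$\varphi$ changes them by at most~$c$.  The function $F_\varphi$ is
  a linear combination of products $\prod_i\mu(E_i\cap\sigma^{-n_i}E'_i)$,
  and $F^*_\varphi$ is the same combination of the products
  $\prod_i\mu(E_i)\mu(E'_i)$.  By~\eqref{eq:mean}, for some~$R$ and all~$N$,
  the average of $F_\varphi$ over $[N,N+R)^K$ is at least $F^*_\varphi-c$.  The
  average of $F_{1_G}$ is then at least~$c$.
\end{proof}

\section{Finite-state compressibility} \label{sec:compress}

We use the non-deterministic real-time transducers of~\cite{AC}.  Such a
transducer~$\mathcal{T}$ has a finite set~$Q$ of states, some initial and some
final, and finitely many transitions, each reading one symbol and writing a
finite word.  An infinite run is \emph{accepting} if it starts in an initial
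state and visits final states infinitely often.  As in~\cite{AC}, each
input~$x$ is assumed to have at most one accepting run.  The output of this
run is $\mathcal{T}(x)$, and $\mathcal{T}(x[0,n))$ is the part written by its
first $n$ transitions.

\begin{definition}
  A \emph{compressor in} a shift~$X$ is a transducer~$\mathcal{T}$ such that
  $\mathcal{T}(x)\in X$ for each accepted $x\in X$, and such that each
  sequence is the output of at most countably many inputs in~$A^\omega$.  For
  $x\in X$, we set
  \[
    \rho_{\mathcal{T}}(x)=\liminf_{n\to\infty}\frac{|\mathcal{T}(x[0,n))|}{n},
    \qquad
    \rho_X(x)=\inf_{\mathcal{T}}\rho_{\mathcal{T}}(x),
  \]
  where the infimum is over the compressors in~$X$ which accept~$x$.  The
  sequence~$x$ is \emph{incompressible in}~$X$ if $\rho_X(x)=1$.
\end{definition}

The identity shows that $\rho_X(x)\le1$.  When $X$ is sofic, a transducer can
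be restricted to~$X$, so it does not matter whether preimages are counted
in~$X$ or in~$A^\omega$.

An \emph{encoder} is a deterministic transducer which accepts all sequences
over its input alphabet and maps them one-to-one to infinite sequences.
Encoders are closed under composition.  Our lower bounds hold for all
compressors and our upper bounds are achieved by encoders.  The results are
therefore valid for each intermediate class of machines, such as the
bounded-to-one transducers of~\cite{AC}.

\section{Main Result} \label{sec:main}

\begin{theorem} \label{thm:main}
  Let $X$ be a shift with $h(X)>0$.
  \begin{enumerate}[label=(\arabic*)]
  \item Suppose that $X=Z_\alpha$ for a shift of finite type~$Z$ and an
    integer $\alpha\ge2$, or that $X$ is approximable.  Then
    \[
      \rho_X(x)=\frac{h(x)}{h(X)}\qquad\text{for each }x\in X,
    \]
    and this value is approached by encoders mapping $X$ into~$X$.  In
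    particular, $x$ is normal in~$X$ if and only if it is incompressible
    in~$X$.
  \item Suppose that $X=Z_\alpha$ for a shift of finite type~$Z$ and a real
    number $\alpha>1$ which is not an integer.  Then each normal sequence is
    incompressible in~$X$, but some incompressible sequence of~$X$ is not
    normal.
  \end{enumerate}
\end{theorem}

Since shifts of finite type are approximable, we obtain the dichotomy.

\begin{corollary}
  Let $Z$ be a shift of finite type and let $1<\alpha\le\infty$ be such that
  $h(Z_\alpha)>0$.  Normality and incompressibility coincide in~$Z_\alpha$ if
  and only if $\alpha$ is an integer or $\alpha=\infty$.
\end{corollary}

\subsection{Bounds valid in every shift}

The first lemma is a variant of the lower bound of Ziv and Lempel
\cite{ZivLempel}.

\begin{lemma} \label{lem:lower}
  Let $h(X)>0$, let $\mathcal{T}$ be a compressor in~$X$ accepting $x\in X$,
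  and let $\nu$ be the limit measure of~$x$ along $(n_i)$.  Then
  $\liminf_i|\mathcal{T}(x[0,n_i))|/n_i\ge h(\nu)/h(X)$.
\end{lemma}
\begin{proof}
  Let $\rho$ be the left-hand side and fix~$\ell$.  The \emph{trace} at a
  position~$u$ is the triple $(p,v,q)$ such that the run goes from state~$p$
  to state~$q$ and writes~$v$ while reading $x[u,u+\ell)$.  Suppose that a
  trace occurs infinitely often and with two different input words.  Choose
  infinitely many disjoint occurrences of it, separated by visits to final
  states.  Using either input word at each of them gives uncountably many
  inputs with the same output, which is excluded.  There are finitely many
  traces, so from some position on the trace determines the input word.

  For $s>h(X)$, the number $C_s=|Q|^2\sum_{v\in\blocks{}{X}}2^{-s|v|}$ is
  finite.  By concavity of the logarithm, a distribution on traces has entropy
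  at most $\log C_s$ plus $s$ times the mean of~$|v|$.  The sum of the
  lengths~$|v|$ over the positions $u<n$ is at most
  $\ell|\mathcal{T}(x[0,n+\ell))|$.  Passing to the limit gives
  $H_\ell(\nu)\le s\ell\rho+\log C_s$.  Divide by~$\ell$, let $\ell$ tend to
  infinity, and let $s$ tend to~$h(X)$.
\end{proof}

The second lemma is block coding with a synchronizing marker.

\begin{lemma} \label{lem:source}
  Let $x\in A^\omega$ and $\varepsilon>0$.  There are an
  encoder~$\mathcal{S}$ from $A^\omega$ to $\{0,1\}^\omega$ with
  $\rho_{\mathcal{S}}(x)\le h(x)+\varepsilon$ and a constant~$C$ such that the
  following holds for each integer $k\ge1$ and each $x'\in A^\omega$.  If
  $\mathcal{S}(x')$ has a factor of period~$p$ and length at least $kp+C$,
  then $x'$ has a factor of some period~$q$ and length greater than~$kq$.
\end{lemma}
\begin{proof}
  Let $\nu$ be the limit measure of~$x$ along $(n_i)$ and let $\ell,m\ge2$.
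  List the words of length~$\ell$ by decreasing measure, followed by the
  shorter words.  Assign to the $j$-th word~$u$ the $j$-th binary word in order
  of length.  Its length is $\lfloor\log j\rfloor$, which is at most
  $-\log\nu(u)$ if $|u|=\ell$.  Insert a~$0$ after each group of $m-1$ symbols
  to get a word~$\psi(u)$, and let $\phi(u)=1^m0\psi(u)0$.  The map~$\phi$ is
  one-to-one.  In a product of codewords $\phi(u)$, the word $1^m$ occurs
  exactly at the starts of the codewords.

  The mean of $|\phi(x[j,j+\ell))|$ over $j<n_i$ has a limit which is at most
  $\Lambda=\frac{m}{m-1}H_\ell(\nu)+m+2$.  For some $r\in\{1,\ldots,\ell\}$ and
  infinitely many~$i$, the positions $j\equiv r\pmod\ell$ contribute at most a
  fraction $1/\ell$ of the total.  The encoder~$\mathcal{S}$ cuts its input
  into one word of length~$r$ followed by words of length~$\ell$, and
  applies~$\phi$ to each.  Then $\rho_{\mathcal{S}}(x)\le\Lambda/\ell$, which
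  is at most $h(x)+\varepsilon$ if we choose $\nu$, then~$m$, then~$\ell$
  suitably.

  Let $M$ be the greatest length of a codeword and let $C=3M$.  A factor of
  $\mathcal{S}(x')$ of period~$p$ and length at least $kp+C$ contains an
  interval $[a,a+kp+2M)$, where $a>0$ is the start of a codeword.  Since starts
  are marked by~$1^m$, they are $p$-periodic in $[a,a+kp+M]$.  Hence the $k$
  intervals of length~$p$ following~$a$ encode the same word~$v$, and the
  codewords at $a$ and at $a+kp$ are equal.  Thus $x'$ contains $v^k$ followed
  by a non-empty prefix of~$v$.
\end{proof}

\subsection{Integer exponents}

Here $X=Z_k$ for an integer $k\ge2$ and $h=h(X)>0$.  We keep the notation of
Section~\ref{sec:glue}.  The full shift cannot be encoded into~$X$, but the
outputs of Lemma~\ref{lem:source} on~$X$ can, at almost the optimal rate.

\begin{proposition} \label{pro:coding}
  For all $C$ and $\varepsilon>0$, there is an encoder~$\mathcal{E}$ from
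  $\{0,1\}^\omega$ to~$A^\omega$ with two properties.  It writes at most
  $(1/h+\varepsilon)n$ symbols while reading the first $n$ symbols.  It maps
  into~$X$ each sequence having, for all~$p$, no factor of period~$p$ and
  length at least $kp+C$.
\end{proposition}

The proof uses two lemmas.  The first gives a substitution in the spirit of
Brinkhuis \cite{Brinkhuis} which has almost full entropy.

\begin{lemma} \label{lem:subst}
  For each $\varepsilon>0$ and each large~$N$ there are lengths
  $n_0,n_1=N+O(1)$ and sets $W_i\subseteq A^{n_i}$ with
  $|W_i|\ge2^{(h-\varepsilon)N}$ such that the following holds.  In a sequence
  of $(W_0W_1)^\omega$, each forbidden factor is a $k$-repetition whose period
  is a multiple of $n=n_0+n_1$.
\end{lemma}
\begin{proof}
  Apply Theorem~\ref{thm:glue} with $K=2$, and call the two lengths $n_0$
  and~$n_1$.  Let $V$ be the set of words $ww'$ with $|w|=n_0$ and $|w'|=n_1$
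  such that $ww'$ and $w'w$ are blocks of~$X$.  These pairs $(w,w')$ have total
  $\mu^2$-measure at least~$c$, so $|V|\ge2^{hn-o(N)}$ by
  Lemma~\ref{lem:smb}.  Fix $0<\delta<1/5$ and let
  $\ell=\lceil\delta N\rceil$.  We read the words of~$V$ cyclically, with
  positions in $\Int/n\Int$, and we shrink~$V$ three times.

  First, remove the words having the same cyclic factor of length~$\ell$ at
  two positions.  Since $2\ell<n$, some rotation of such a word has a repeat
  of length~$\ell$, and this rotation is a product of three blocks.  By
  Lemma~\ref{lem:count}, a negligible fraction of~$V$ is removed.

  Second, let $P$ be the set of multiples of~$\ell$ in $[0,n)$.  Its
  cardinality~$r$ is bounded as $N$ grows.  Give each word of~$A^\ell$ an
  independent uniform label in $\Int/n\Int$.  Call $v\in V$ \emph{marked} if
  its cyclic factor of length~$\ell$ at position~$i$ has label~$i$ when
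  $i\in P$, and has a label outside~$P$ when $i\notin P$.  These $n$ factors
  are distinct, so $v$ is marked with probability
  $n^{-r}(1-r/n)^{n-r}\ge(3n)^{-r}$.  Fix a labelling for which at least this
  fraction of~$V$ is marked, and keep only the marked words.

  Third, keep a largest subset of words $ww'$ in which the prefixes of
  length~$4\ell$ of $w$ and of~$w'$ are both constant.  The resulting set~$V'$
  has at least $2^{hn-o(N)}|A|^{-8\ell}$ elements.  Let $W_0$ and~$W_1$ be the
  sets of its parts $w$ and~$w'$.  Then
  $|W_i|\ge|V'|/|\blocks{n_{1-i}}{X}|\ge2^{(h-\varepsilon)N}$ if $\delta$ is
  small and $N$ is large.

  Let $y\in(W_0W_1)^\omega$.  By the third step, $y[i,i+4\ell)$ is always the
  cyclic factor at position $i\bmod n$ of some word of~$V'$, and so it is
  legal.  For large~$N$, a forbidden factor of~$y$ is therefore a
  $k$-repetition of length $t>4\ell$, and its period~$p$ satisfies
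  $t-p>2\ell$.  Hence $y[i,i+\ell)=y[i+p,i+p+\ell)$ for some~$i$ with
  $i\bmod n\in P$.  This word has label $i\bmod n$.  By the second step, it
  occurs in~$y$ only at positions congruent to~$i$.  Thus $n$ divides~$p$.
\end{proof}

A repetition may start inside a word of~$W_i$, so it may come from a
repetition of the substituted symbols which is slightly too short to be
forbidden.  We compensate with a code which shortens all repetitions.  It is a
convolutional code, and the property we use is akin to the predictable degree
property of Forney \cite{Forney}.

Let $r,b\ge1$ and $B=(\Int/2\Int)^b$.  For a sequence~$z$ over~$B^r$, write
$z_i=(z_i^1,\ldots,z_i^r)$ and set $z_i^0=z_i^{r+1}=0$.  Define the sequence
$\zeta=(\zeta_i)_{i\ge2}$ over $\Gamma=\Int/(2r+1)\Int\times B^{r+1}$ by
\[
  \zeta_i=\Bigl(i\bmod(2r+1),\ \bigl(z_i^j+z_{i-2}^{j-1}\bigr)_{1\le j\le r+1}
  \Bigr).
\]

\begin{lemma} \label{lem:conv}
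  The map $z\mapsto\zeta$ is one-to-one.  If $\zeta$ has a factor of period
  $p\ge2$ and length $kp-1$, then $z$ has a factor of period~$p$ and length
  $kp+1$.
\end{lemma}
\begin{proof}
  Let $[s,t]$ contain at least $2r$ integers, with $s\ge2$, and let $d$ be a
  sequence over~$B^r$ with $d_i^j=d_{i-2}^{j-1}$ for $s\le i\le t$ and
  $1\le j\le r+1$.  We claim that $d$ vanishes on $[s-2,t]$.  Let
  $s-2\le i\le t$ and $1\le j\le r$.  If $i-2(j-1)\ge s$, the equations give
  $d_i^j=d_{i-2j}^0=0$.  Otherwise $i+2(r+1-j)\le s-1+2r\le t$, and they give
  $d_i^j=d_{i+2(r+1-j)}^{r+1}=0$.

  Applied to the difference of two inputs with the same image, the claim
  proves injectivity.  Now suppose that $\zeta_i=\zeta_{i+p}$ for
  $s\le i\le t$, where $t-s+1=(k-1)p-1\ge1$.  The first coordinate shows that
  $2r+1$ divides~$p$, so $t-s+1\ge2r$.  The claim applies to
  $d_i=z_{i+p}-z_i$.  Hence $z$ has period~$p$ on $[s-2,t+p]$, which has
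  $kp+1$ elements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:coding}]
  Fix $r$ and $0<\eta<h$ with $(r+1)/(r(h-\eta))<1/h+\varepsilon$.  For
  large~$N$, let $b$ be the greatest integer with $|\Gamma|\le2^{(h-\eta)N}$.
  Lemma~\ref{lem:subst} provides one-to-one maps $\iota_0:\Gamma\to W_0$ and
  $\iota_1:\Gamma\to W_1$.  Take $N$ so large that $rb\ge C$ and
  $\max(n_0,n_1)/(rb)\le1/h+\varepsilon$.  The encoder~$\mathcal{E}$ reads its
  input in groups of $rb$ symbols as a sequence~$z$ over~$B^r$, and it writes
  $\iota_0(\zeta_2)\iota_1(\zeta_3)\iota_0(\zeta_4)\cdots$.  It needs finite
  memory, it is one-to-one and it has the required rate.

  Suppose that the output is not in~$X$.  By Lemma~\ref{lem:subst}, it has a
  factor of period~$qn$ and length~$kqn$ for some $q\ge1$.  This factor covers
  $2kq-1$ consecutive words of the factorization over $W_0$ and~$W_1$.  So
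  $\zeta$ has a factor of period~$2q$ and length $2kq-1$.  By
  Lemma~\ref{lem:conv}, the binary input has a factor of period $p=2qrb$ and
  length $kp+rb\ge kp+C$.
\end{proof}

\subsection{Non-integer exponents}

Here $X=Z_\alpha$ with $h=h(X)>0$ and $\alpha=k+\theta$, where $k\ge1$ is an
integer and $0<\theta<1$.  We again use the notation of
Section~\ref{sec:glue}.

\begin{proposition} \label{pro:rigid}
  Some sequence of~$X$ is incompressible in~$X$ and is not normal.
\end{proposition}

The obstruction is the following.  Let $(uv)^ku$ have exponent just
below~$\alpha$.  A transducer which loops on~$uv$ and compresses~$v$ markedly
better than~$u$ writes a word of exponent above~$\alpha$.  We build a
non-normal sequence from which many such words can be obtained by cutting and
pasting.  Its non-normal parts are taken from the sequence~$\xi$ of the next
lemma.

\begin{lemma} \label{lem:base}
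  There are an integer $N\ge D$, a legal bi-infinite sequence~$\xi$, a set of
  integers called \emph{joints}, which contains~$0$ and meets each interval of
  length~$2N$, and two sets $Y^+$ and~$Y^-$ of positive $\mu$-measure such
  that:
  \begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item for $t\ge N$, the sequence~$\xi$ has at most $2^{ht/2}$ factors of
    length~$t$;
  \item if a factor of~$\xi$ has length $t\ge N/2$ and period~$p$, then
    $t-p<\kappa t/2$;
  \item for each joint~$i$, the word $\xi(-\infty,i)\,y[0,\infty)$ is legal
    for $y\in Y^+$, and the word $y(-\infty,0)\,\xi[i,\infty)$ is legal for
    $y\in Y^-$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Choose $K\ge33$ with $1/(K-1)<\kappa/8$.  By Carpi's theorem \cite{Carpi} and
  compactness, there is a bi-infinite sequence~$\chi$ over $\{1,\ldots,K\}$ in
  which each factor of period~$q$ has length at most $qK/(K-1)$.  In
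  particular, consecutive symbols of~$\chi$ differ.

  Let $\delta=\kappa/100$, let $N$ be large and let
  $\ell=\lceil\delta N\rceil$.  Apply Theorem~\ref{thm:glue} to $K+1$ sequences
  $y_0,\ldots,y_K$ and set $v_i=y_i[0,n_i)$, so that $N\le|v_i|\le2N$.  For a
  set of tuples $(y_1,\ldots,y_K)$ of measure at least $c/2$, the set~$E$ of
  those~$y_0$ which complete the event of that theorem has measure at
  least~$c/2$.  By Lemmas \ref{lem:count} and~\ref{lem:smb}, the probability
  that $v_1\cdots v_K$ has a repeat of length~$\ell$ tends to~$0$.  Fix a tuple
  with $\mu(E)\ge c/2$ and without such a repeat.  Let~$\xi$ be obtained
  from~$\chi$ by replacing each symbol~$i$ by the \emph{tile}~$v_i$.  The
  joints are the starts of the tiles, one of them being placed at~$0$.

  The sequence~$\xi$ has at most $2NK^{t/N+2}$ factors of length~$t$.  For
  large~$N$ this gives~(i), even for all $t\ge\delta N$.

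  Suppose that a factor violates~(ii), and let $I$ be the interval of its
  first $u=t-p$ positions.  Then $u\ge\kappa N/4\ge8\ell$.  Consider a tile
  meeting~$I$ in at least $2\ell$ positions.  Translation by~$p$ sends $\ell$
  consecutive ones among them into a single tile.  Since $v_1\cdots v_K$ has no
  repeat of length~$\ell$, it sends the whole tile onto a tile with the same
  index.  The tiles considered are consecutive, and their number~$m$ is at
  least $(u-4\ell)/(2N)\ge u/(4N)$.  They are all moved by the same number
  $q\le p/N$ of tiles.  So $\chi$ has a factor of period~$q$ and length $q+m$
  with $m/q\ge u/(4p)\ge\kappa/8$, a contradiction.  This proves~(ii).  Factors
  of~$\xi$ of length at most~$N$ lie in legal words $v_iv_j$ with $i\ne j$, so
  (ii) also shows that $\xi$ is legal.

  Let $Y^+$ be the set of $y\in E$ such that, for each $t\ge N$, the word
  $y[0,t)$ has no repeat of length $\lceil\delta t\rceil$ and shares no factor
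  of that length with~$\xi$.  By Lemma~\ref{lem:count} and the bound on the
  factors of~$\xi$, this excludes at most $2^{(1-\delta/2)ht+o(t)}$ blocks of
  length~$t$, with an error term independent of~$N$.  By Lemma~\ref{lem:smb}
  and summation over $t\ge N$, the excluded measure tends to~$0$ as $N$ grows.
  Hence $\mu(Y^+)>0$ for large~$N$.

  Let $y\in Y^+$ and suppose that $\xi(-\infty,i)\,y[0,\infty)$ has a
  forbidden factor.  Since $\xi$ and all words $v_j\,y[0,\infty)$ are legal,
  this factor is~$UV$, where $U$ is a factor of~$\xi$ with $|U|>N$ and $V$ is a
  prefix of $y[0,\infty)$.  It is an $\alpha$-repetition, say of length~$t$ and
  period~$p$.  Let $\ell'=\lceil\delta t\rceil$, so that
  $2\ell'\le3\delta t\le t-p$.  The last $2\ell'$ symbols of~$UV$ also occur
  $p$ positions earlier, and $\ell'$ consecutive symbols of this earlier
  occurrence lie within~$U$ or within~$V$.  By the definition of~$Y^+$, this
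  forces $|V|<2\ell'$.  Then $|U|-p\ge\kappa t-3\delta t\ge\kappa|U|/2$, which
  contradicts~(ii).  The set~$Y^-$ is obtained symmetrically from
  $\sigma^{n_0}E$, using the words $y[-t,0)$.
\end{proof}

\paragraph{Construction of the sequence.}
By~\eqref{eq:mean}, there are an integer~$L$ and integers
$n_i\in[Li,L(i+1))$ such that $\mu(Y^+\cap\sigma^{-n_i}Y^-)$ is bounded away
from~$0$.  Given a word~$U$, call a word~$w$ \emph{$\ell$-fresh after}~$U$ if
no factor of length~$\ell$ of~$w$ occurs in~$\xi$ or at an earlier position
in~$Uw$.

Let $|U|\le2n^2$ and $N\le\ell\le n$.  By~(i) and the argument of
Lemma~\ref{lem:count}, at most $2^{h(n-\ell/2)+o(n)}$ blocks of length~$n$ are
not $\ell$-fresh after~$U$, with an error term independent of $U$ and~$\ell$.
By Lemma~\ref{lem:smb}, we have $\mu(y[0,n))\le2^{-hn+o(n)}$ outside a set
whose measure tends to~$0$.  Choose integers $\ell_i=o(n_i)$ which tend to
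infinity and dominate both error terms.  Then $y[0,n_i)$ is $\ell_i$-fresh
after~$U$ with probability tending to~$1$, uniformly for $|U|\le2n_i^2$.

Let $\gamma=\kappa/(20(2k+3))$.  Call an index~$i$ \emph{special} if
$m!\le i\le2\cdot m!$ for some~$m$.  Set $\gamma_i=\gamma$ for special~$i$ and
$\gamma_i=\sqrt{\ell_i/n_i}$ otherwise.  Let $r_i$ and~$r'_i$ be the least
integers at least $\gamma_in_i$ such that $r_i$ and~$-r'_i$ are joints.  For
all~$i$ from some large~$i_0$ on,
\begin{equation} \label{eq:sizes}
  \max(N,\ell_i/\gamma)\le r_i,r'_i\le2\gamma n_i
  \qquad\text{and}\qquad n_i\le n_{i+1}\le2n_i.
\end{equation}
We define
\[
  x=s_{i_0}s_{i_0+1}s_{i_0+2}\cdots,\qquad
  s_i=\xi[0,r_i)\;w_i\;\xi[-r'_i,0).
\]
The words $w_i=y_i[0,n_i)$ are chosen one after the other, with
$y_i\in Y^+\cap\sigma^{-n_i}Y^-$.  We require that $w_i$ be $\ell_i$-fresh
after the prefix of~$x$ preceding it, and that the block frequencies in~$w_i$
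converge to~$\mu$.  For large~$i_0$, this is possible by the previous paragraph
and the ergodic theorem.  Let $c_i$ be the position where $s_i$ starts.  Then
$|s_i|=\Theta(i)$ and $c_i=\Theta(i^2)$.

\begin{lemma} \label{lem:paste}
  The sequence~$x$ belongs to~$X$.  So does
  \[
    x'=s_{i_0}\cdots s_{a-1}\,(s_a\cdots s_{b-1})^k\,s_a\cdots s_{e-1}\;
       s_ds_{d+1}\cdots
  \]
  whenever $i_0\le a<e<b<d$ satisfy
  \begin{equation} \label{eq:paste}
    c_{e+1}<\theta(c_b-c_a),\qquad n_a+\cdots+n_{e-1}\ge n_b,\qquad
    r_d\ge|s_e|.
  \end{equation}
\end{lemma}
\begin{proof}
  The sequence~$x'$ alternates between \emph{cores}~$w_i$ and \emph{links}.
  The links are the initial word $\xi[0,r_{i_0})$ and words $\xi[-r'_i,r_j)$.
  By~(iii), a core and an adjacent link form a legal word.  Suppose that $x'$
  has a forbidden factor~$\Phi$.  It meets at least three consecutive pieces.
  So, if it meets a core, it contains that core or an adjacent link.
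  By~\eqref{eq:sizes}, its length~$t$ exceeds~$N$, and
  \begin{equation} \label{eq:scale}
    \ell_i\le\gamma t\qquad\text{for each core $w_i$ meeting }\Phi.
  \end{equation}
  In particular $\Phi$ is an $\alpha$-repetition.  Let $p$ be its period and
  let $I$ be the interval of its first $t-p\ge\kappa t$ positions.

  Each position of~$x'$ is copied from a position of~$x$, called its
  \emph{origin}.  The origin map is a translation on each of $k+2$ consecutive
  intervals.  We distinguish two cases.

  \emph{Case 1: some $u\in I$ has the same origin as $u+p$.}  Let
  $\pi=c_b-c_a$, and let $m=c_e+k\pi$ be the position where $s_d$ starts
  in~$x'$.  Then $\pi$ divides~$p$ and $c_a\le u<u+p<m$.  By~\eqref{eq:paste},
  \[
    t\ge\alpha\pi>k\pi+c_{e+1}=m+|s_e|.
  \]
  So $\Phi$ covers $[m-p,m+|s_e|)$.  A copy of~$s_e$ starts at $m-p$, and hence
  another one starts at~$m$.  Since $r_d\ge|s_e|$, the word~$s_e$ is a factor
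  of~$\xi$.  This contradicts the freshness of~$w_e$.

  \emph{Case 2: there is no such~$u$.}  Call a link \emph{long} if it
  meets~$\Phi$ and has length greater than $6\gamma t$.  We first show that
  there is at most one long link.  If there are two, $\Phi$ contains all cores
  between them.  So the first is more than $6\gamma$ times as long as the core
  following it, and the second is more than $6\gamma$ times as long as the core
  preceding it.  By~\eqref{eq:sizes}, the first must go from $w_{b-1}$
  to~$w_a$, and the second from $w_{e-1}$ to~$w_d$.  Then $\Phi$ contains
  $w_a,\ldots,w_{e-1}$, so $t\ge n_b$.  The first link thus has length at most
  $4\gamma n_b\le4\gamma t$, a contradiction.

  Split $I$ into at most $2k+3$ intervals~$J$ such that the origin map is a
  translation on~$J$ and on $J+p$.  The origins of $J$ and $J+p$ are two
  different occurrences in~$x$ of the same word.  By freshness, the later one
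  does not contain $\ell_i$ consecutive positions of any core~$w_i$.
  By~\eqref{eq:scale}, deleting at most $\gamma t$ positions at each end of the
  corresponding interval of~$x'$ leaves it empty or inside a link.  Delete the
  matching positions of the other interval.  It now carries a factor of~$\xi$,
  so by freshness it does not contain $\ell_i$ consecutive positions of any
  core~$w_i$ either, and we trim both intervals once more.  After losing at
  most $4\gamma t$ positions, $J$ is empty, or each of $J$ and $J+p$ lies in a
  link.

  Discard also the trimmed intervals of length at most $6\gamma t$.  In total,
  at most $10\gamma t(2k+3)=\kappa t/2$ positions of~$I$ are lost.  For each
  remaining position~$u$, both $u$ and $u+p$ lie in the unique long link.  The
  part of~$\Phi$ inside this link is therefore a factor of~$\xi$ with
  period~$p$ and length $t'\ge t-\kappa t/2$.  Then $t'\ge N/2$ and
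  $t'-p\ge\kappa t/2\ge\kappa t'/2$, which contradicts~(ii).

  For $x$ itself, the origin map is the identity and the argument of Case~2
  applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rigid}]
  Let $\tau(n)$ be the proportion of the positions of $x[0,n)$ which lie in
  links.  The lengths of the cores and links tend to infinity and are
  negligible compared with their positions.  So a limit measure of~$x$ along a
  sequence where $\tau(n)\to\tau$ has the form $(1-\tau)\mu+\tau\nu$, where
  $\nu$ is invariant and gives weight only to factors of~$\xi$.  By~(i), its
  entropy lies in the interval
  \begin{equation} \label{eq:entropy}
    \bigl[(1-\tau)h,\ (1-\tau/2)h\bigr].
  \end{equation}
  The prefix of length $c_{2\cdot m!}=O(m!^2)$ has at least $\gamma L\,m!^2$
  positions in links.  Hence $\limsup_n\tau(n)>0$, and $x$ is not normal.

  Let $\mathcal{T}$ be a compressor in~$X$ accepting~$x$, and set
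  $f(t)=|\mathcal{T}(x[0,\lfloor t\rfloor))|$.  We claim that
  \begin{equation} \label{eq:monotone}
    f(\theta t)\le\theta f(t)+o(t).
  \end{equation}
  Let $q_i$ be the state of the run at position~$c_i$.  For large~$b$, let $a$
  be the least index with $q_a=q_b$.  It takes finitely many values.  Let $e$
  be the greatest index with $c_{e+1}<\theta(c_b-c_a)$, so that
  $c_e=\theta c_b+o(c_b)$.  For large~$b$, we have $a<e<b$, the second
  condition of~\eqref{eq:paste} holds, and $q_e$ occurs infinitely often among
  the~$q_i$.  Choose $d>b$ with $q_d=q_e$ and $r_d\ge|s_e|$.

  By Lemma~\ref{lem:paste}, the corresponding sequence~$x'$ is in~$X$.  Since
  $q_a=q_b$ and $q_e=q_d$, pasting the run in the same way gives an accepting
  run on~$x'$, whose output must be in~$X$.  This output contains $U^kU'$,
  where $U$ is the word written on $s_a\cdots s_{b-1}$ and its prefix~$U'$ is
  the word written on $s_a\cdots s_{e-1}$.  Therefore $|U'|\le\theta|U|$, which
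  gives $f(c_e)\le\theta f(c_b)+O(1)$.  Since $f$ has bounded increments and
  $c_{b+1}/c_b\to1$, the claim follows.

  Let $t_m=c_{m!}$, so that $t_{m+1}/t_m\to\infty$.  The parts of the links
  coming from non-special indices have density zero, and
  $c_{2\cdot m!+1}=O(t_m)$.  Hence there is a constant~$C$ such that
  \[
    \tau(n)\le Ct_m/n+o(1)\qquad\text{for }t_m\le n<t_{m+1}.
  \]
  Let $\varepsilon>0$ and fix $j$ with $\theta^j<\varepsilon/C$.  Consider a
  large $n\in[t_m,t_{m+1})$.  If $n\ge Ct_m/\varepsilon$, set $n'=n$.
  Otherwise set $n'=\lfloor\theta^jn\rfloor$.  In the latter case
  $\theta^jt_m-1\le n'<t_m$, so $\tau(n')\le Ct_{m-1}/n'+o(1)=o(1)$.  In both
  cases $\tau(n')\le\varepsilon+o(1)$, and $f(n')/n'\le f(n)/n+o(1)$ by
  \eqref{eq:monotone} applied at most $j$ times.  By passing to subsequences,
  Lemma~\ref{lem:lower} and~\eqref{eq:entropy} give
  $\liminf f(n')/n'\ge1-\varepsilon$.  Thus
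  $\rho_{\mathcal{T}}(x)\ge1-\varepsilon$ for each $\varepsilon>0$, and $x$ is
  incompressible in~$X$.
\end{proof}

It remains to assemble these results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\mathcal{T}$ be a compressor in~$X$ accepting $x\in X$.  Choose lengths
  along which $\rho_{\mathcal{T}}(x)$ is attained and $x$ has a limit measure.
  Lemma~\ref{lem:lower} gives $\rho_{\mathcal{T}}(x)\ge h(x)/h(X)$.  In
  particular, normal sequences are incompressible.  Together with
  Proposition~\ref{pro:rigid}, this proves~(2).

  For the upper bound in~(1), let $x\in X$ and $\varepsilon>0$, and take
  $\mathcal{S}$ and~$C$ from Lemma~\ref{lem:source}.  If $X=Z_k$, no sequence
  of $\mathcal{S}(X)$ has a factor of period~$p$ and length at least $kp+C$.
  So the encoder~$\mathcal{E}$ of Proposition~\ref{pro:coding} maps
  $\mathcal{S}(X)$ into~$X$.  If $X$ is approximable, take $W\subseteq A^n$
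  with $W^\omega\subseteq X$ such that $b=\lfloor\log|W|\rfloor$ satisfies
  $n/b\le1/h(X)+\varepsilon$.  This is possible since $W$ may be replaced by
  one of its powers.  Let then $\mathcal{E}$ map groups of $b$ binary symbols
  one-to-one to words of~$W$.  In both cases, $\mathcal{E}\circ\mathcal{S}$ is
  an encoder which maps $X$ into~$X$, and
  \[
    \rho_{\mathcal{E}\circ\mathcal{S}}(x)\le
    (h(x)+\varepsilon)\Bigl(\frac1{h(X)}+\varepsilon\Bigr).
  \]
  Letting $\varepsilon$ tend to~$0$ completes the proof.
\end{proof}

\section{Outlook}

For a non-integer exponent, we have shown that $\rho_X(x)$ can exceed
$h(x)/h(X)$, but we have no formula for it.  Inequality~\eqref{eq:monotone}
suggests that it may depend on how the frequencies of~$x$ vary from one scale
to the next.

The proof of Theorem~\ref{thm:glue} uses only that each long forbidden word
has a repeat of proportional length.  This also holds for the instances of a
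pattern in which each variable occurs at least twice.  On the other hand,
Lemma~\ref{lem:conv} is specific to powers.  We do not know for which patterns
the characterization holds.

\end{document}
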